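# Joint Measurability of Sample Compression Schemes and the Limits of the Compactness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2012, Kalajdzievski proved that a $d$-maximum, universally separable class on a standard Borel space has a sample compression scheme of size $d$ with universally measurable hypotheses. We show that the scheme can be made jointly measurable in the compressed sample and the test point, on any measurable space. We also replace separability by a necessary and sufficient condition.

We then settle the measurability questions posed in that work. The statement obtained by deleting "universally separable" from Kalajdzievski's theorem is independent of ZFC. So is the statement obtained by replacing "$d$-maximum" with "every finite subspace has a scheme of size $d$". Making both changes gives a false statement, even for image admissible Suslin classes. For jointly measurable schemes, either change alone gives a false statement.

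## Introduction

A sample compression scheme of size $d$ keeps at most $d$ points of a labelled sample, and rebuilds from them a hypothesis which fits the whole sample. Littlestone and Warmuth [LW] introduced these schemes and showed that they learn. The argument integrates over the retained points and the test point together. It therefore needs the scheme to be jointly measurable, which is more than the measurability of each hypothesis.

On infinite domains, schemes usually come from the compactness theorem of Ben-David and Litman [BL]: a concept space has a scheme of size $d$ as soon as all its finite subspaces do. Kalajdzievski [K] observed that the resulting hypotheses need not be measurable. The main result of that thesis, Theorem 4.1.16, gives universally measurable hypotheses for $d$-maximum, universally separable classes on standard Borel spaces. The thesis then asks whether compactness can always deliver measurable hypotheses, or the joint condition called (M5), for a class of Borel sets. It also asks whether this holds for image admissible Suslin classes, or for universally separable ones.

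The combinatorial theory has advanced since then. Chalopin, Chepoi, Moran and Warmuth [CCMW] found an error in the construction for finite maximum classes on which [K] relies, and gave a correct one. Every class of VC dimension $d$ has a labelled scheme with side information of size $2^{O(d)}$ [MY], and even of size $O(d^2\log^2 d)$ [C+]. Proper schemes of size $2^{O(d)}$ also exist [Ch]. These results do not say whether measurability can be had with no increase in size. Set theory is known to affect other parts of learning theory [P, BHMSY, CFR].

Our answers are in the following table. In each row, $\mathcal C$ is a class of Borel subsets of a standard Borel space whose finite subspaces have schemes of size $d$. We ask whether $\mathcal C$ must have a scheme of size $d$ with the stated property.

| Assumption on $\mathcal C$ | Universally measurable hypotheses | (M5) |
|---|---|---|
| $d$-maximum, and universally separable or image admissible Suslin | yes, even Borel (2.2.3) | yes (2.2.3) |
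| $d$-maximum | independent of ZFC (2.3.1, 2.3.2) | no (2.2.4) |
| universally separable | independent of ZFC (3.1.2, 4.2.3) | no (4.2.3) |
| image admissible Suslin | no (4.2.1) | no (4.2.3) |

Chapter 1 contains the definitions and a lemma on cubes. In chapter 2 we turn the recursion of [CCMW] into a formula valid on any domain, and deduce our main theorem. In chapter 3 we remove the assumption that the class is maximum, using the continuum hypothesis (CH). In chapter 4 we encode systems of constraints into concept classes and obtain the counterexamples. Appendix A collects the set theory that we use.

# Chapter 1. Sample Compression Schemes

## 1.1 Schemes and Measurability Conditions

**Notation 1.1.1.** We identify sets with their indicator functions, and write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$. The *interval* $[T,T']$ is $\{S:T\subseteq S\subseteq T'\}$, and $[m]=\{1,\dots,m\}$. A *sample* of $\mathcal C\subseteq 2^X$ is a function $C|_A$ with $C\in\mathcal C$ and $A$ finite.

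**Definition 1.1.2.** An (unlabelled) **scheme of size $d$** for $\mathcal C$ is a map $\mathcal H:[X]^{\le d}\to2^X$ such that every sample $f$ is extended by $\mathcal H(\sigma)$ for some $\sigma\subseteq\operatorname{dom}f$. We call $\sigma$ a **key** and $\mathcal H(\sigma)$ a **hypothesis**.

On a measurable space $(X,\mathfrak A)$, the scheme is **jointly measurable** if for $0\le i\le d$ the function
$$(x_1,\dots,x_i,y)\mapsto\mathcal H(\{x_1,\dots,x_i\})(y)$$
is measurable for the product sigma algebra $\mathfrak A^{i+1}$. Condition **(M5)** of [K] is this requirement for $1\le i\le d$.

**Definition 1.1.3.** A class $\mathcal C$ is

- **$d$-maximum** if every finite $A$ carries exactly $\sum_{i\le d}\binom{|A|}{i}$ samples;
- **universally separable** if every concept is a pointwise limit of a sequence from a fixed countable subclass, which then has the same samples as $\mathcal C$;
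- **image admissible Suslin**, for $X$ standard Borel, if $\mathcal C=\{C_t:t\in T\}$ with $T$ analytic and $\{(t,x):x\in C_t\}$ Borel in $T\times X$.

## 1.2 Cube Schemes

**Definition 1.2.1.** A **cube scheme** on a finite set $B$ is a map $g:2^B\to2^B$ such that, for every $A\subseteq B$, the map $S\mapsto g(S)|_A$ is a bijection of $2^A$. Equivalently, $g(S)$ and $g(S')$ differ somewhere on $S\cup S'$ whenever $S\ne S'$.

Cube schemes are the unique sink orientations of Szabó and Welzl [SW] in another notation. Their relation to compression is developed in [CCMW]. Part (2) below is a case of the reorientation lemma of Schurr and Szabó [SS].

**Lemma 1.2.2.** *Let $g$ be a cube scheme.*

1. *For disjoint $T,A$, the map $S\mapsto g(T\cup S)|_A$ is a bijection of $2^A$. Hence $g(S)$ and $g(S')$ differ somewhere on $S\triangle S'$ whenever $S\ne S'$. In particular, $g(T)(x)=1-g(T-x)(x)$ for $x\in T$.*
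2. *Suppose that all $g(S)$ with $S\in[T,T']$ agree outside $T'\setminus T$. Replacing $g(S)$ by $g(S)\triangle(T'\setminus T)$ on this interval gives a cube scheme. We call this **reversing** the interval.*

*Proof.* (1) Fix $f\in2^A$, and let $n(T)$ count the $S\subseteq A$ with $g(T\cup S)|_A=f$. Bijectivity on $T\cup A$ gives $\sum_{T_0\subseteq T}n(T_0)=2^{|T|}$. By induction $n(T)=1$. For the second assertion take $T=S\cap S'$ and $A=S\triangle S'$.

(2) If $T\not\subseteq A$, no key inside $A$ is affected. Otherwise, by (1), the functions $g(S)|_A$ with $S\in[T,T'\cap A]$ are all the functions on $A$ with certain fixed values outside $T'\setminus T$. Reversing permutes them. ∎

**Lemma 1.2.3.** *Let $\mathcal H$ be a scheme of size $d$ and let $|B|=d+1$. Suppose that exactly one $\phi\in2^B$ is not a sample. Then $g(S)=\mathcal H(S)|_B$ for $S\ne B$, together with $g(B)=\phi$, defines a cube scheme. In particular $\mathcal H(B-x)(x)=1-\phi(x)$.*

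*Proof.* Each proper subset $A$ of $B$ has $2^{|A|}$ samples and as many keys. The set $B$ has $2^{d+1}-1$ of each. Every sample has a key, so all the required maps are bijective. ∎

# Chapter 2. Maximum Classes

In this chapter $\mathcal C$ is $d$-maximum. We assume $1\le d<|X|$, since otherwise $\mathcal C$ is a single concept or a finite power set.

## 2.1 A Formula for the Scheme

**Notation 2.1.1.** For $|B|=d+1$, the **forbidden label** $\phi_B$ is the only function on $B$ which is not a sample. For $|\sigma|=d$ and $x\notin\sigma$, put
$$v_\sigma(x)=1-\phi_{\sigma+x}(x).$$

We use the following facts of Welzl; see [CCMW, Section 3]. Let $M$ be $e$-maximum on a finite set $A$, and let $x\in A$. Its restriction $M_x$ to $A-x$ is $e$-maximum. Its *reduction* $M^x$, the class of functions on $A-x$ with both extensions in $M$, is $(e-1)$-maximum. Here the empty class counts as $(-1)$-maximum, with the empty function as its forbidden label.

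The forbidden label of $M^x$ on $B$ is the restriction of that of $M$ on $B+x$, since no member of $M^x$ extends this restriction. Reducing successively by the $d$ points of $\sigma$ therefore leaves the single function $v_\sigma$. Thus:

$$\text{if a function equals }v_\sigma\text{ outside }\sigma,\text{ all its finite restrictions are samples.}\tag{1}$$

The next lemma is the main step of [CCMW, Section 5]. We include a short proof.

**Lemma 2.1.2 ([CCMW]).** *Let $N\subseteq M\subseteq2^A$ be $(e-1)$-maximum and $e$-maximum respectively, where $0\le e\le|A|<\infty$. For an $e$-element set $\sigma\subseteq A$, let $s(\sigma)$ equal the forbidden label of $N$ on $\sigma$, and the function $v_\sigma$ of $M$ outside $\sigma$. Then $s$ is a bijection onto $M\setminus N$.*

*Proof.* The cases $e=0$ and $e=|A|$ are immediate. Otherwise we use induction on $|A|$. For $c\in2^A$ put
$$n(c)=|s^{-1}(c)|-1_M(c)+1_N(c).$$
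Let $c,c'$ differ exactly at $x$, with common restriction $c_0$ to $A-x$. If $x\notin\sigma$, then $s(\sigma)|_{A-x}$ is the value at $\sigma$ of the map for $(M_x,N_x)$. If $x\in\sigma$, it is the value at $\sigma-x$ of the map for $(M^x,N^x)$. Also
$$1_M(c)+1_M(c')=1_{M_x}(c_0)+1_{M^x}(c_0),$$
and likewise for $N$. The induction hypothesis gives $n(c)+n(c')=0$.

So $|n|$ is constant on $2^A$. No value of $s$ lies in the nonempty class $N$, so $n$ vanishes on $N$, and hence everywhere. ∎

Fix distinct $a_1,\dots,a_d\in X$, and put $T_j=\{a_1,\dots,a_j\}$. For $|\sigma|\le d$, let $j=j(\sigma)$ be the largest $j\in\{0,\dots,d\}$ with $|\sigma\cup T_j|\le d$. The set $\hat\sigma=\sigma\cup T_j$ has exactly $d$ points. If $j<d$ then $a_{j+1}\notin\hat\sigma$, and if $j=d$ then $\hat\sigma=T_d$. Define
$$\mathcal H(\sigma)(x)=\begin{cases}
v_{\hat\sigma}(x),&x\notin\hat\sigma,\\
1_\sigma(x),&x\in T_j,\\
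\phi_{\hat\sigma+a_{j+1}}(x),&x\in\hat\sigma\setminus T_j.
\end{cases}\tag{2}$$
Each value of $\mathcal H$ consults at most one forbidden label.

**Theorem 2.1.3.** *Formula (2) defines a scheme of size $d$ in which every sample has exactly one key.*

*Proof.* By (1), the finite restrictions of each $\mathcal H(\sigma)$ are samples. A finite set has as many keys as samples. So it suffices to show that $\mathcal H(\sigma)$ and $\mathcal H(\tau)$ differ on $\sigma\cup\tau$ whenever $\sigma\ne\tau$.

Let $j=j(\sigma)\le j(\tau)$. If $\sigma\cap T_j\ne\tau\cap T_j$, the second line of (2) gives a difference. Otherwise $j<d$. Put $A=(\sigma\cup\tau)\setminus T_{j+1}$. Let $M$ consist of the functions on $A$ all of whose extensions to $A\cup T_j$ are samples, and define $N$ in the same way with $T_{j+1}$. These are iterated reductions, so lemma 2.1.2 applies with $e=d-j$. By (2),
$$\mathcal H(\sigma)|_A=s(\sigma\setminus T_j).$$
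If $j(\tau)=j$, then $\mathcal H(\tau)|_A=s(\tau\setminus T_j)$ is a different value of $s$. If $j(\tau)>j$, then $T_{j+1}\subseteq\hat\tau$, and (1) gives $\mathcal H(\tau)|_A\in N$. In both cases the two hypotheses differ on $A$. ∎

## 2.2 Joint Measurability

**Definition 2.2.1.** The **trace sets** of $\mathcal C$ are
$$\operatorname{Tr}_\epsilon=\{(x_0,\dots,x_d):\exists C\in\mathcal C\ \forall i\ \ C(x_i)=\epsilon_i\},\qquad\epsilon\in\{0,1\}^{d+1}.$$

**Theorem 2.2.2.** *A $d$-maximum class on an arbitrary measurable space $(X,\mathfrak A)$ has a jointly measurable scheme of size $d$ if and only if its trace sets belong to $\mathfrak A^{d+1}$.*

*Proof. Necessity:* By counting, the samples on a finite set $A$ are exactly the functions $\mathcal H(\sigma)|_A$ with $\sigma\in[A]^{\le d}$. Hence
$$\operatorname{Tr}_\epsilon=\bigcup_{I\subsetneq\{0,\dots,d\}}\ \bigcap_{l=0}^d\ \{(x_0,\dots,x_d):\mathcal H(\{x_i:i\in I\})(x_l)=\epsilon_l\}.$$

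*Sufficiency:* Two distinct points carry at least three samples, so some concept separates them. Thus $x\ne y$ exactly when $(x,y,\dots,y)\in\operatorname{Tr}_{01\dots1}\cup\operatorname{Tr}_{10\dots0}$. It follows that the diagonal and all singletons are measurable.

Partition $X^{i+1}$ according to the equalities among $x_1,\dots,x_i,y,a_1,\dots,a_d$. There are finitely many pieces, all measurable. On each piece, (2) is either constant or determined by the forbidden label of a fixed $(d+1)$-tuple of distinct entries of this list. That label is $\epsilon$ exactly when the tuple lies outside $\operatorname{Tr}_\epsilon$. ∎

We now obtain our strengthening of [K, Theorem 4.1.16].

**Theorem 2.2.3.** *A $d$-maximum class $\mathcal C\subseteq\mathfrak A$ has a jointly measurable scheme of size $d$ in each of the following cases:*

1. *$(X,\mathfrak A)$ is any measurable space and $\mathcal C$ is universally separable;*
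2. *$(X,\mathfrak A)$ is standard Borel and $\mathcal C$ is image admissible Suslin.*

*Proof.* In the first case each trace set is a countable union of measurable rectangles.

In the second case each trace set is analytic. Let $\Delta$ be the Borel set of tuples with distinct entries. Since exactly one label is forbidden,
$$\Delta\setminus\operatorname{Tr}_\epsilon=\Delta\cap\bigcap_{\eta\ne\epsilon}\operatorname{Tr}_\eta$$
is analytic too. By Suslin's theorem $\Delta\cap\operatorname{Tr}_\epsilon$ is Borel. A tuple outside $\Delta$ has at most $d$ distinct entries, so it lies in $\operatorname{Tr}_\epsilon$ exactly when equal entries receive equal labels. Now apply theorem 2.2.2. ∎

The key of a sample is found by finitely many measurable tests. So the associated learning rule is measurable in the sample and the test point, and the sample complexity bound of [K, Theorem 3.2.3] applies with no further assumption.

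**Example 2.2.4.** Let $X=[0,1]$ and let $A\subseteq(0,1]$ be Lebesgue nonmeasurable. The sets $\emptyset$, $\{0\}$, $\{0,x\}$ for $x\in A$, and $\{x\}$ for $x\notin A$ form a $1$-maximum class. By lemma 1.2.3, every scheme of size $1$ has $\mathcal H(\{x\})(0)=1_A(x)$ for $x\ne0$. So none satisfies (M5).

## 2.3 Maximum Classes without Separability

Sierpiński sets are discussed in appendix A. It is consistent with ZFC that the assumption below holds for all $d$ at once.

**Theorem 2.3.1.** *Suppose there is a Sierpiński set of cardinality $\aleph_{d+1}$. Then, for every $d$-maximum class of Borel subsets of a standard Borel space, the scheme (2) has universally measurable hypotheses.*

*Proof.* It suffices to show that each $v_\sigma$ is measurable for each atomless Borel probability measure $\mu$. For $s\in2^\sigma$ put
$$X_s=\{x\notin\sigma:\phi_{\sigma+x}|_\sigma=s\}.$$
These sets partition $X\setminus\sigma$, and every concept extending $s$ equals $v_\sigma$ on $X_s$. Choose one such concept $C_s$. Choose also a Borel set $E_s$ with $X_s\subseteq E_s\subseteq X\setminus\sigma$ and $\mu(E_s)=\mu^*(X_s)$.

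If all the sets $E_s\cap E_t\cap(C_s\triangle C_t)$ are null, the functions $C_s|_{E_s}$ agree almost everywhere on their overlaps. They then give a Borel function equal to $v_\sigma$ almost everywhere, as required.

Suppose instead that one of these sets has positive measure. It contains a Sierpiński set $Z$ of cardinality $\aleph_{d+1}$. At each point of $Z$, the function $v_\sigma$ differs from $C_s$ or from $C_t$. Passing to a subset of the same cardinality, we may assume that it differs from $C_s$ throughout $Z$.

If a concept $C$ extends $s$, the Borel set $(C\triangle C_s)\cap E_s$ misses $X_s$, and so is null. Hence $(C\triangle C_s)\cap Z$ is countable. By (1), every finite subset of $Z$ lies in one of these countable sets. By lemma A.1.1 they shatter $d+1$ points. Then so does $\mathcal C$, a contradiction. ∎

**Example 2.3.2.** Assume CH. Partition $(0,1]$ into nonmeasurable sets $A$ and $B$. Order $[0,1]$ by placing first $A$ in order type $\omega_1$, then $0$, then $B$ in the reverse of $\omega_1$. Let $\mathcal C$ consist of the initial segments which are countable or cocountable.

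These Borel sets induce every initial segment of every finite set, so $\mathcal C$ is $1$-maximum. By lemma 1.2.3, every scheme of size $1$ has $\mathcal H(\{0\})\cap(0,1]=A$. This is a two-sided version of the well-ordering example in [K, Section 4.1], where only some of the schemes are nonmeasurable.

# Chapter 3. Universally Separable Classes

## 3.1 A Measurable Compactness Theorem

We no longer assume that $\mathcal C$ is maximum. The transfinite extension of homomorphisms used below follows the construction of liftings by von Neumann and Stone [NS].

**Theorem 3.1.1.** *Let $\kappa$ be an uncountable cardinal with $|X|\le\kappa$. Suppose that $\mathfrak A$ contains the singletons and is closed under unions of fewer than $\kappa$ sets. Let $\mathcal C\subseteq\mathfrak A$ be universally separable. If every finite subspace has a scheme of size $d$, then $\mathcal C$ has a scheme of size $d$ with hypotheses in $\mathfrak A$.*

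*Proof.* We may assume that $\mathcal C$ is countable. The compactness theorem gives a scheme $\mathcal H$ of size $d$. Make $X$ a first order structure, with a predicate for each concept and with the relations
$$R_i(x_1,\dots,x_i,y)\iff y\in\mathcal H(\{x_1,\dots,x_i\}),\qquad0\le i\le d.$$
Let $X^*$ be a $\kappa$-saturated elementary extension, and write $C^*$ for the interpretation of $C$ in it.

A homomorphism $\theta$ from a Boolean algebra of fewer than $\kappa$ subsets of $X^*$ into $\mathfrak A$ can be extended to any further set $c$. Indeed, the measurable set $\bigcup_{b\subseteq c}\theta(b)$ lies between $\theta(b)$ and $\theta(b')$ whenever $b\subseteq c\subseteq b'$. By Sikorski's extension criterion it can serve as $\theta(c)$. Iterating, we may adjoin any family of fewer than $\kappa$ sets.

Enumerate $X$ without repetition as $(x_\alpha)_{\alpha<|X|}$. We construct points $x_\alpha^*\in X^*$ and an increasing chain of homomorphisms $\theta_\alpha:\mathcal B_\alpha\to\mathfrak A$. Here $\mathcal B_\alpha$ is the algebra of subsets of $X^*$ definable over $\{x^*_\beta:\beta<\alpha\}$.

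Start with $b\mapsto b\cap X$ on the algebra generated by the sets $C^*$. At stage $\alpha$, extend the union of the earlier homomorphisms to $\mathcal B_\alpha$. Then let $x_\alpha^*$ realize the complete type
$$\{b\in\mathcal B_\alpha:x_\alpha\in\theta_\alpha(b)\}.$$
In particular $x^*\in C^*$ if and only if $x\in C$. For distinct $u_1,\dots,u_i\in X$ put
$$\mathcal H'(\{u_1,\dots,u_i\})=\{y\in X:X^*\models R_i(u_1^*,\dots,u_i^*,y^*)\}.$$

For a fixed concept and a fixed sample length, the existence of a key is a first order statement. It holds in $X^*$, so $\mathcal H'$ is a scheme of size $d$. Finally, let $\alpha$ be the least ordinal above the indices of $u_1,\dots,u_i$, and let $b=R_i(u_1^*,\dots,u_i^*,X^*)\in\mathcal B_\alpha$. The hypothesis above agrees with $\theta_\alpha(b)$ at every $x_\gamma$ with $\gamma\ge\alpha$. So it differs from a measurable set in fewer than $\kappa$ points, and is measurable. ∎

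**Corollary 3.1.2.** *Assume CH. Let $\mathcal C$ be a universally separable class of Borel subsets of a standard Borel space. If every finite subspace has a scheme of size $d$, then $\mathcal C$ has a scheme of size $d$ with Borel hypotheses.*

# Chapter 4. Failure of Measurable Compactness

## 4.1 Encoding Systems of Constraints

Fix nonempty Borel sets $Y_1,\dots,Y_m\subseteq\mathbb R$, and put $\Omega=Y_1\times\dots\times Y_m$.

**Definition 4.1.1.** A **system** consists of a finite nonempty set $V$, a set $J_v\subseteq[m]$ with a marked element $j_v$ for each $v\in V$, and Borel sets $R_\beta\subseteq\Omega$ for $\beta\in2^V$. It is **open** if each $R_\beta$ is open in $\Omega$. A **solution** is a family of functions $b_v:\Omega\to\{0,1\}$ such that $b_v$ depends only on the coordinates in $J_v$, and
$$y\in R_\beta\ \Longrightarrow\ (b_v(y))_{v\in V}\ne\beta.$$

We will build a class each of whose schemes of size $d$ displays a solution in its hypotheses. We first prescribe the values of cube schemes at their largest keys. We then restrict their values at smaller keys, and finally encode the system.

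**Notation 4.1.2.** Let $I\supseteq[m]$ be a finite set of *sorts*. Put $Y_i=\{i\}$ for $i\notin[m]$, and let $Y$ be the disjoint union of all the $Y_i$. For $S\subseteq I$ and $y\in\Omega$, obtain $S[y]\subseteq Y$ by replacing each $i\in S\cap[m]$ with $y_i\in Y_i$. We identify functions on $S$ with functions on $S[y]$.

**Definition 4.1.3.** A **frame** is a nonempty family $E$ of $k$-element subsets of $I$, with the following data for each $e\in E$:

- labels $\phi_e,\phi'_e\in2^e$ which differ at exactly one sort, lying outside $[m]$;
- a Borel set $R_e\subseteq\Omega$, equal to $\Omega$ unless $[m]\subseteq e$.

A **filling** is a family of cube schemes $g_{e,y}$ on $e$, for $e\in E$ and $y\in\Omega$, such that:

- **(F1)** $g_{e,y}(S)(i)$ depends only on $S[y]$ and $\{i\}[y]$;
- **(F2)** $g_{e,y}(e)\in\{\phi_e,\phi_e'\}$, and $g_{e,y}(e)=\phi_e$ if $y\in R_e$.

**Lemma 4.1.4.** *Suppose a frame has a filling. Then there are a finite set $Z$, a number $d$, and an image admissible Suslin class on $Y\sqcup Z$ with the following properties.*

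1. *The class has a scheme of size $d$.*
2. *Let $\mathcal H$ be any scheme of size $d$, and let $y\in R_e$. The map $S\mapsto\mathcal H(Z\cup S[y])|_{e[y]}$ for $S\subsetneq e$, completed by $e\mapsto\phi_e$, is a cube scheme.*

*If every $R_e$ is open, the class can be taken countable.*

*Proof.* Let $Z=P\sqcup Q$, where $Q=\{q_e:e\in E\}$ and $P=\{p_1,p_2,\dots\}$ has $2^{k+1}+3|I|$ elements. Put $d=|Z|+k-1$. Write each $R_e$ as a union of boxes $U_1\times\dots\times U_m$, with $U_i$ the trace of a real interval on $Y_i$. Use rational intervals in the open case, and singletons otherwise. Put $U_i=Y_i$ for $i\notin[m]$.

The concepts are the sets $p\cup r\cup F$, with $p\subseteq P$, $r\subseteq Q$ and $F\subseteq Y$, of three kinds.

- **(C1)** $p\ne P$ and $F=\bigcup_{i\in L}Y_i$, where $L$ is contained in a member of $E$.
- **(C2)** $p=P$ and $F=\bigcup_{i\in L}Y_i$, where $L\subseteq I$ is arbitrary except that $L\cap e\notin\{\phi_e,\phi'_e\}$ if $r=\{q_e\}$.
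- **(C3)** $p=P$, $r=\{q_e\}$, and $F$ comes from a box of $R_e$ as follows. For $i\in e$ it equals $\phi'_e(i)$ on $U_i$ and $1-\phi'_e(i)$ on $Y_i\setminus U_i$. It vanishes on the other sorts.

This class has a Borel parametrization, and is countable in the open case. On the $(d+1)$-element set $Z\cup e[y]$, the labels which are not samples are exactly
$$P\cup\{q_e\}\cup\phi_e\quad\text{and, when }y\notin R_e,\quad P\cup\{q_e\}\cup\phi_e'.\tag{3}$$
Property 2 now follows from lemma 1.2.3 and lemma 1.2.2(1) with $T=Z$.

For property 1, call a subset of some $e[y]$ a *face*. For a face $S$, define $G(S)\subseteq Y$ at $x$ by the filling if $S+x$ is a face, and as $0$ otherwise. This is unambiguous by (F1). Put $\rho(S)=Q-q_e$ if $S$ has the form $e[y]$, and $\rho(S)=\emptyset$ for other faces.

For any finite $S\subseteq Y$, let $\pi(S)$ have at $x\in Y_i$ the value $|\{s\in S\cap Y_i:s\le x\}|\bmod2$. Enumerate the subsets of each $S$ as $S_1,S_2,\dots$. On keys of size at most $d$ define
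$$\mathcal H(p\cup r\cup S)=\begin{cases}
P\cup r\cup\pi(S),&S\text{ not a face},\ p=\emptyset,\\
p\cup r\cup\pi(S),&S\text{ a face},\ p\ne P,\\
P\cup r\cup\pi(S_l),&S\text{ not a face},\ p=\{p_l\},\ l\le2^{|S|},\\
P\cup(r\triangle\rho(S))\cup G(S),&S\text{ a face},\ p=P,
\end{cases}$$
and let $\mathcal H$ be empty on the remaining keys.

Let $f$ be a sample on $A$, and let $p$ and $r$ be its sets of positive points in $P$ and $Q$. There is a unique $S\subseteq A\cap Y$ with $\pi(S)=f$ on $A\cap Y$. It consists of the points at which the label changes within a sort, starting from $0$, so it has at most three points in each sort. There are four cases.

*$S$ is not a face.* Then $f$ does not come from (C1), so it comes from a concept containing $P$. The key $r\cup S$ works, and has size at most $|Q|+3|I|\le d$.

*$S$ is a face and $p\ne P$.* The key $p\cup r\cup S$ works, and has size at most $d$.

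*$S$ is a face, $p=P$, and $A\cap Y$ is not a face.* Add points of $A\cap Y$ to $S$ until reaching a set $S'$ which is not a face. Then $|S'|\le k+1$, so $S=S'_l$ for some $l\le2^{k+1}$. The key $\{p_l\}\cup r\cup S'$ works, and has size at most $|Q|+k+2\le d$.

*$p=P$ and $A\cap Y$ is a face.* Choose $S'\subseteq A\cap Y$ with $G(S')=f$ on $A\cap Y$. Let $r'$ be the set of points of $A\cap Q$ at which $f$ and $\rho(S')$ differ. The key $P\cup r'\cup S'$ works unless it has $d+1$ points. In that event $S'=e[y]$ and $r'=Q$, so $f=P\cup\{q_e\}\cup g_{e,y}(e)$. By (F2) and (3) this is not a sample. ∎

**Definition 4.1.5.** Let $W\supseteq[m]$ be finite. A **rule** is a triple $(T,\psi,R)$ with $T\subsetneq W$, $\psi\in2^{W\setminus T}$, and $R\subseteq\Omega$ Borel, where $R=\Omega$ unless $[m]\subseteq T$. We call $T$ its **base**. Cube schemes $(g_y)_{y\in\Omega}$ on $W$ **obey** the rule if $g_y(T)|_{W\setminus T}\ne\psi$ for all $y\in R$.

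**Lemma 4.1.6.** *Let $(g_y)$ obey a finite set of rules, at least one of which has $R=\Omega$. Assume that*

- **(a)** *$g_y(S)(i)$ depends only on the coordinates of $y$ in $S+i$;*
- **(b)** *for each rule, $\lambda=g_y(T)|_T$ does not depend on $y$;*
- **(c)** *for each rule with $[m]\not\subseteq T$, there is $x\in W\setminus T$ such that $g_y(T)(x)\ne\psi(x)$ for all $y$.*

*Then there are a finite set $Z$ and an image admissible Suslin class with a scheme of some size $d$, such that for every scheme $\mathcal H$ of size $d$ the maps*
$$h_y(S)=\mathcal H(Z\cup S[y])|_{W[y]}$$
*are cube schemes obeying all the rules. If every $R$ is open, the class can be taken countable.*

*Proof.* We build a frame with $k=|W|+1$ and apply lemma 4.1.4.

*The frame.* For every $j$ there is an unsatisfiable formula in conjunctive normal form whose clauses have exactly $j$ variables, and in which two clauses share at most one variable [PSZ, S]. Take a minimally unsatisfiable one and delete a clause. The rest is satisfiable, and forces the value of each variable of the deleted clause. After negating one variable if necessary, we have a satisfiable formula $\Phi$ with a variable $w$ which is true in every satisfying assignment.

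For each rule take such a formula with $j=k-|T|\ge2$, using new sorts as variables. Fix a satisfying assignment $\alpha$. Put the following sets in $E$.

- For each clause, with variable set $L$, take $e=T\cup L$ and $R_e=\Omega$. Let $\phi_e$ be $\lambda$ on $T$ and the falsifying assignment on $L$. Obtain $\phi'_e$ by changing one value on $L$.
- Take $e=W+w$, $R_e=R$ and $\phi_e=\lambda\cup\psi\cup\{w\}$. If $[m]\subseteq T$, obtain $\phi_e'$ by changing the value at a fixed $x_0\in W\setminus T$. Otherwise change it at $w$.

*Every scheme obeys the rules.* We use lemma 4.1.4(2). A rule with $R=\Omega$ shows that each $h_y$ is a cube scheme. Now fix any rule. By lemma 1.2.2(1), $\mathcal H(Z\cup T[y])$ differs from $\phi_e$ on $e\setminus T$ for each of the above sets $e$ with $y\in R_e$. The clause sets show that this hypothesis satisfies $\Phi$, so its value at $w$ is $1$. For $y\in R$, the set $W+w$ then shows that it differs from $\psi$ on $W\setminus T$.

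*The filling.* Fix a rule and $y$. Let $L$ be disjoint from $T$, and let $a,a'\in2^L$ differ at $x$. Define $\Gamma$ on subsets of $T\cup L$ by $\Gamma(S)|_T=g_y(S\cap T)|_T$ and
$$\Gamma(S)|_L=\begin{cases}
S\cap L,&T\not\subseteq S,\\
a\triangle(S\cap L),&T\subseteq S,\ x\notin S,\\
a'\triangle(L\setminus S),&T+x\subseteq S.
\end{cases}$$
This is a cube scheme. Indeed, keys which differ on $T$ are distinguished by $g_y$. Keys which agree on $T$ are distinguished at every point of their symmetric difference if they fall under the same line, and at $x$ otherwise. Also $\Gamma(T)=\lambda\cup a$ and $\Gamma(T\cup L)=\lambda\cup a'$.

For a clause set let $g_{e,y}=\Gamma$, with $a=\alpha|_L$, $a'=\phi_e|_L$, and $x$ independent of $y$.

For $e=W+w$ take $L=W\setminus T$ and $a=g_y(T)|_L$. If $a\ne\psi$ let $a'=\psi$. If $a=\psi$, then $y\notin R$ and $[m]\subseteq T$, and we let $a'=\psi\triangle\{x_0\}$. Take $x$ from (c) when $[m]\not\subseteq T$, and any point of difference otherwise. For $S\subseteq W$, the assignments
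$$S\mapsto g_y(S),\qquad S+w\mapsto\Gamma(S)+w$$
form a cube scheme. Since $\Gamma(T)=g_y(T)$, we may reverse $[T,T+w]$. Let $g_{e,y}$ be the result.

Condition (F2) is clear. For fixed $e$, condition (F1) follows from (a), because $a'$ and $x$ vary with $y$ only if $[m]\subseteq T$, and matter only if $T\subseteq S$.

It remains to compare two members of $E$. If their intersection lies in $W$, both schemes restrict there to $g_y$. Otherwise they come from the same rule, and their intersection is $T+u$ for a variable $u$ of $\Phi$. For $S\subseteq T+u$, both schemes give $g_y(S\cap T)$ on $T$. At $u$, both give $1_S(u)$ if $T\not\subseteq S$, and $1_S(u)+\alpha(u)\bmod2$ if $T\subseteq S$. This proves (F1). ∎

**Theorem 4.1.7.** *Suppose a system has a solution. Then there are a standard Borel space containing disjoint copies of $Y_1,\dots,Y_m$, finite nonempty sets $Z_v$, and an image admissible Suslin class with a scheme of some size $d$, such that for every scheme $\mathcal H$ of size $d$,*
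$$b_v(y)=\mathcal H\big(Z_v\cup\{y_i:i\in J_v-j_v\}\big)(y_{j_v})\tag{4}$$
*is a solution. If the system is open, the class can be taken countable.*

*Proof.* Let $W$ consist of $[m]$ and of new elements $c$ and $z_v,a_{v0},a_{v1}$ ($v\in V$), which we call *tags*. Put
$$D_v=(J_v-j_v)+z_v,\qquad A_{vi}=[m]+a_{vi},\qquad B=[m]+c,$$
and $L_v=([m]\setminus J_v)\cup\{a_{v0},a_{v1}\}$. Consider these conditions on cube schemes $h=h_y$.

- **(R1)** $h(D_v)(z_v)=h(B)(c)=1$. The function $h(A_{vi})$ equals $i$ at $j_v$, and $1$ on the rest of $A_{vi}$.
- **(R2)** $h(D_v)=1$ on $L_v$.
- **(R3)** $h(A_{vi})(z_v)=1$ or $h(A_{vi})(c)=1$.
- **(R4)** If $y\in R_\beta$, then $h(B)(a_{v\beta_v})=1$ for some $v$.

By lemma 1.2.2(1), prescribing $h(T)(x)$ for $x\in T$ is the same as prescribing $h(T-x)(x)$. So each condition becomes a finite set of rules, on listing the offending $\psi$. Rules whose base does not contain $[m]$ arise only from the single prescribed values in (R1) and (R2). Any family satisfying these conditions therefore has property (c).

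*The conditions give a solution.* Put $b_v=h(D_v)(j_v)$ and $i=b_v$. By (R1) and (R2), the functions $h(D_v)$ and $h(A_{vi})$ agree on $(D_v\triangle A_{vi})-z_v$. They must then differ at $z_v$, so $h(A_{vi})(z_v)=0$. By (R3), $h(A_{vi})(c)=1=h(B)(c)$. Since $A_{vi}\triangle B=\{a_{vi},c\}$, we get $h(B)(a_{vi})=0$. This holds for every $v$, so (R4) shows that $y\notin R_\beta$ for $\beta=(b_v)_v$.

*A solution gives a suitable family.* Fix a solution and $y$, and write $b_v=b_v(y)$. Start with the cube scheme $g(S)=S$. First reverse $[S,S+j_v]$ whenever $J_v-j_v\subseteq S$, $j_v\notin S$, and the set of tags of $S$ is one of the following:

- $\{a_{v0}\}$;
- $\{a_{v0},c\}$, provided $b_v=0$;
- a subset of $\{z_v,a_{v0},a_{v1}\}$ containing $z_v$, provided $b_v=1$.

The tags determine $v$, so these two-element intervals are disjoint. Next consider
$$I_v=[D_v,D_v\cup L_v],\qquad I_*=[B,\,B\cup\{a_{v,1-b_v}:v\in V\}],$$
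$$I_{vi}=[A_{vi},A_{vi}+c]\ \text{ if }i=b_v,\qquad I_{vi}=[A_{vi},A_{vi}+z_v]\ \text{ if }i\ne b_v.$$
These are pairwise disjoint. Members of $I_v$ omit $j_v$ and contain $z_v$ but no other $z_u$, while the remaining keys contain $[m]$ and have distinct sets of tags.

After the first step, $g(S)\triangle S$ is constant on each of these intervals. It is $\{j_v\}$ on $I_{v0}$, and also on $I_v$ if $b_v=1$, and it is empty in all other cases. So we may reverse them all. Call the result $g_y$. Evaluating at the least elements of the intervals gives (R1)–(R4).

We check (a). A reversal in the first step depends only on $b_v$, and changes a value $g(S)(j_v)$ with $J_v\subseteq S+j_v$. The interval $I_v$ does not depend on $y$. The other intervals contain only keys which include $[m]$.

We check (b). Every base has at most one tag. So the only change to a base in the first step which depends on $y$ is to $g(D_v)(j_v)$, and $j_v\notin D_v$. A base lying in $I_{vi}$ or $I_*$ is the least element of that interval, and reversing does not change its values on itself.

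Lemma 4.1.6 now gives the theorem, with $Z_v=Z+z_v$. ∎

## 4.2 Two Counterexamples

Let $K=\mathbb F_2^{\mathbb N}$, with its Haar measure, be identified with the Cantor set in $\mathbb R$.

**Theorem 4.2.1.** *There are $d$ and an image admissible Suslin class which has a scheme of size $d$, but no scheme of size $d$ with universally measurable hypotheses.*

*Proof.* Take $Y_1=Y_2=K$ and unknowns $b_1(y_1)$, $b_2(y_2)$. Require $b_1=b_2$ when $y_1=y_2$, and $b_1\ne b_2$ when $y_1$ and $y_2$ differ in exactly one coordinate. A linear functional equal to $1$ on every unit vector $e_n$ gives a solution.

Every solution has $b_1(x+e_n)\ne b_1(x)$ for all $x$ and $n$. By continuity of translation in $L^1$, the function $b_1$ is not Haar measurable. By (4) it is the restriction of a single hypothesis to $Y_1$. ∎

For a countable class we need an open system. Ours uses the linearity test of [BLR], with the Fourier analysis of [BCHKS]. We were led to look for an obstruction of this kind by a seminar announcement of Glazer [G] on models of arithmetic, but we use no result from it.

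A *test* is a tuple $(x,y,z,s,\epsilon)\in K^3\times\{0,1\}^2$. It is *correct at $l$* if $z_l=x_l+y_{l-s}+\epsilon$, where coordinates of negative index are $0$. It is *exact* if it is correct at every $l\ge0$. A random exact test is obtained by choosing $x,y,s,\epsilon$ independently and uniformly. Functions $f,g,h:\mathbb N\times K\to\mathbb F_2$ *pass* a test if
$$f(n,x)+g(n+s,y)+h(n,z)=\epsilon\qquad\text{for all }n.$$

**Lemma 4.2.2.** *Haar measurable $f,g,h$ pass a random exact test with probability at most $31/32$.*

*Proof.* Suppose not. Put $F_n=(-1)^{f(n,\cdot)}$, and define $G_n$ and $H_n$ likewise. Index the characters of $K$ by finite sets $\alpha\subseteq\mathbb N$, and put $\alpha^{(s)}=\{l-s:l\in\alpha,\ l\ge s\}$. Given either value of $s$, the probability of failure is less than $1/16$. Expanding $H_n$ gives
$$\tfrac78<\mathbb E\big[(-1)^\epsilon F_n(x)G_{n+s}(y)H_n(z)\,\big|\,s\big]=\sum_{|\alpha|\text{ odd}}\hat F_n(\alpha)\hat H_n(\alpha)\hat G_{n+s}(\alpha^{(s)}).$$
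Add the two inequalities. Since $\sum_\alpha|\hat F_n(\alpha)\hat H_n(\alpha)|\le1$, some $\alpha_n$ of odd size satisfies
$$|\hat G_n(\alpha_n)|+|\hat G_{n+1}(\alpha_n^{(1)})|>\tfrac74.$$
Both terms then exceed $3/4$. By Parseval's identity $G_{n+1}$ has at most one coefficient this large, so $\alpha_{n+1}=\alpha_n^{(1)}$. Thus $\alpha_n$ is eventually empty, although its size is odd. ∎

**Theorem 4.2.3.** *There are $d$ and a countable class of Borel subsets of a standard Borel space with the following properties.*

1. *It has a scheme of size $d$.*
2. *No scheme of size $d$ satisfies (M5), even for the universally measurable sets.*
3. *If there is a Sierpiński set of cardinality $\aleph_2$, no scheme of size $d$ has universally measurable hypotheses.*

*Proof.* A *batch* is a sequence of $40$ tests. The coordinates of our system are the entries of two batches $t^0,t^1$, and two numbers $n,n'\in\mathbb N$. One unknown is $b(t^0,t^1)$, with any coordinate marked. For $a\in\{0,1\}$ and $i\le40$, let $(x,y,z,s,\epsilon)$ be the $i$th test of $t^{1-a}$, and take three further unknowns
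$$f^a_i(t^a;n,x),\qquad g_i^a(t^a;n',y),\qquad h_i^a(t^a;n,z),$$
with marked coordinates $x$, $y$, $z$ respectively. We require their sum to be $\epsilon$ whenever $b=a$, $n'=n+s$, and all $80$ tests are correct at $0,\dots,n+1$. Since $\mathbb N$ is discrete, the system is open.

*The system has a solution.* By Tychonoff's theorem it suffices to meet the requirements with $n\le L$, for each $L$. Let $N(t)$ be the largest $N\in\{-1,\dots,L+1\}$ such that all tests of $t$ are correct at $0,\dots,N$. Let $b$ choose an $a$ with $N(t^a)\le N(t^{1-a})$, and let every other unknown be the function $(t;n,x)\mapsto x_{N(t)-n}$. A requirement then says that a test of $t^{1-a}$ is correct at $N(t^a)-n$. This number lies between $1$ and $N(t^{1-a})$, so the requirement holds.

Theorem 4.1.7 now gives a countable class with property 1. Suppose a scheme of size $d$ satisfies (M5) or has universally measurable hypotheses. Then the solution (4) is measurable in its marked coordinates.

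Let $(\mathbb T,\mu)$ be the probability space of batches of independent exact tests. For $t\in\mathbb T$, let $A_t^a$ be the set of $t'\in\mathbb T$ whose $i$th test is passed by $(f_i^a,g_i^a,h_i^a)(t;\cdot,\cdot)$ for every $i$. By lemma 4.2.2 and independence,
$$\mu(A_t^a)\le(31/32)^{40}<1/3.$$
On the other hand, according to the value of $b(t,t')$,
$$t'\in A_t^0\quad\text{or}\quad t\in A^1_{t'}\qquad\text{for all }t,t'\in\mathbb T.$$
Under (M5) both relations are measurable for the completed product measure, and Fubini's theorem gives $1\le2/3$. This proves property 2. Property 3 follows from lemma A.1.2. ∎

Under CH, by corollary 3.1.2, this same class has a scheme of size $d$ with Borel hypotheses. So under CH, separability alone gives universally measurable hypotheses, while being maximum does not. After adding $\aleph_\omega$ random reals the two roles are exchanged.

# Open Questions

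The values of $d$ in chapter 4 are very large, and we do not know the least possible ones. Those examples exclude only schemes of the same size as the finite ones. They do not bear on the conjecture that VC dimension $d$ allows compression of size $O(d)$.

We also do not know whether theorem 2.3.1 needs larger Sierpiński sets as $d$ grows. Does one of cardinality $\aleph_2$ suffice for every $d$?

# Appendix A

## A.1 Set Theory Preliminaries

A **Sierpiński set** in an atomless standard Borel probability space is an uncountable set which meets every null set in a countable set. All such spaces are isomorphic, so the possible cardinalities are the same in each. If $\aleph_\omega$ random reals are added by a measure algebra, they form a Sierpiński set of cardinality $\aleph_\omega$ [BJ]. Our independence statements assume that ZFC is consistent.

**Lemma A.1.1 ([BBKS, Remark 3.7]).** *Let $|Z|=\aleph_{d+1}$, and let $\mathcal F$ be a family of countable subsets of $Z$. If every finite $I\subseteq Z$ lies in some $F_I\in\mathcal F$, then $\mathcal F$ shatters $d+1$ points.*

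*Proof.* Take $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_d=Z$ with $|Z_i|=\aleph_{i+1}$ for $i\ge0$. For $i=d,\dots,0$, choose $x_i\in Z_i$ outside every $F_I$ with $I\subseteq Z_{i-1}\cup\{x_{i+1},\dots,x_d\}$ finite. This excludes at most $\aleph_i$ points. Then $F_I\cap\{x_0,\dots,x_d\}=I$ for every $I\subseteq\{x_0,\dots,x_d\}$. ∎

The next lemma is a form of the strong Fubini theorem of Friedman, Freiling and Laczkovich; see [Sh, CL].

**Lemma A.1.2.** *Suppose there is a Sierpiński set of cardinality $\aleph_2$. Let $(\mathbb T,\mu)$ be an atomless standard Borel probability space, and let $A_t^0,A_t^1$ ($t\in\mathbb T$) be measurable sets of measure at most $1/3$. Then there are $t,t'$ with $t'\notin A_t^0$ and $t\notin A^1_{t'}$.*

*Proof.* We may take $\mathbb T$ to be the circle. The rational translates of a Sierpiński set of cardinality $\aleph_1$ form a set $Z$ of cardinality $\aleph_1$ and outer measure $1$. No $\aleph_1$ null sets cover $\mathbb T^{\mathbb N}$, because it contains a Sierpiński set of cardinality $\aleph_2$. By the law of large numbers, there is therefore one sequence $(t_j')$ which visits $A_t^0$ with limiting frequency at most $1/3$ for every $t\in Z$.

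If the conclusion fails, then
$$\liminf_n\frac1n\sum_{j<n}1_{A^1_{t'_j}}(t)\ge\frac23$$
for all $t\in Z$, and hence almost everywhere. By Fatou's lemma the integral of the left side is at most $1/3$, a contradiction. ∎

# Bibliography

[BBKS] M. Bays, O. Ben-Neria, I. Kaplan, P. Simon. On large externally definable sets in NIP. arXiv:2205.11792.

[BCHKS] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory* 42 (1996).

[BHMSY] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff. A learning problem that is independent of the set theory ZFC axioms. arXiv:1711.05195.

[BJ] T. Bartoszyński, H. Judah. *Set Theory: On the Structure of the Real Line.* A K Peters, 1995.

[BL] S. Ben-David, A. Litman. Combinatorial variability of Vapnik–Chervonenkis classes with applications to sample compression schemes. *Discrete Appl. Math.* 86 (1998).

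[BLR] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47 (1993).

[C+] Y. Cai et al. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.

[CCMW] J. Chalopin, V. Chepoi, S. Moran, M. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. arXiv:1812.02099.

[CFR] M. J. de Arruda Campos, G. Fernandes, V. de Oliveira Rodrigues. A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC. arXiv:2608.30246.

[Ch] A. Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502.

[CL] K. Ciesielski, M. Laczkovich. Strong Fubini properties for measure and category. *Fund. Math.* 178 (2003).

[G] E. Glazer. Explicit models of arithmetic do not have full standard system. Seminar announcement, cited from memory.

[K] D. Kalajdzievski. *Measurability Aspects of the Compactness Theorem for Sample Compression Schemes.* M.Sc. thesis, University of Ottawa, 2012. arXiv:1205.5819.

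[LW] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[MY] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM* 63 (2016).

[NS] J. von Neumann, M. H. Stone. The determination of representative elements in the residual classes of a Boolean algebra. *Fund. Math.* 25 (1935).

[P] V. Pestov. PAC learnability versus VC dimension: a footnote to a basic result of statistical learning. arXiv:1104.2097.

[PSZ] S. Porschen, E. Speckenmeyer, X. Zhao. Linear CNF formulas and satisfiability. *Discrete Appl. Math.* 157 (2009).

[S] D. Scheder. Unsatisfiable linear $k$-CNFs exist, for every $k$. arXiv:0708.2336.

[Sh] J. Shipman. Cardinal conditions for strong Fubini theorems. *Trans. Amer. Math. Soc.* 321 (1990).

[SS] I. Schurr, T. Szabó. Finding the sink takes some time. *Discrete Comput. Geom.* 31 (2004).

[SW] T. Szabó, E. Welzl. Unique sink orientations of cubes. *Proc. 42nd FOCS*, 2001.
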